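# Noise Features Can Improve the Convergence Exponent of Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Irrelevant features often help random forests in experiments, and the usual explanation is regularization. We show that they can achieve what no choice of tuning parameters can. In the linear model with $s$ uniform features, the population CART forest cannot beat the single-tree rate $n^{-2/(s+2)}$, whatever its depth, its feature subsampling rate and its number of independent noise features. We append coin flips that carry no information about the response given the original features, and whose correlation with those features is of order $n^{-a}$. For generic coefficients and every $s\ge1$, the optimal convergence exponent improves if and only if $a<1/(s+2)$. Logarithmically many coin flips suffice. For $s\ge2$, the improved rate also holds for Breiman's sample CART forest with a tuned depth. For large $s$ and a range of $a$, we determine the exponent to leading order, and show that it nearly doubles outside a vanishing set of test points.

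## 1 Introduction

A feature that is independent of the response given the other features cannot improve the best possible prediction. It can nevertheless improve a tree ensemble. Mentch and Zhou (2022) documented this for bagging and random forests. Their gains were largest at low signal-to-noise ratios, but noise features correlated with the original ones kept helping at higher ratios.

Mei, Fan and Lv (2024) studied the phenomenon through *exogenous randomness*, meaning randomness that is independent of the training data. They expanded the mean squared error (MSE) of population CART forests in the sparse linear model. They found that noise features, acting together with feature subsampling, lower the correlation between trees, and called this a blessing. Their convergence bound, however, is the same for a tree and for a forest.

This leaves a basic question. Can a forest with noise features converge at a faster polynomial rate than the optimally tuned forest that is given only the true features? We show that it can. Our findings are as follows:

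i) independent noise features never improve the exponent $2/(s+2)$ of the population forest;

ii) noise features with correlation $n^{-a}$ improve it exactly when $a<1/(s+2)$;

iii) the improved rates also hold for sample CART, with or without the bootstrap, when $s\ge2$;

iv) for large $s$ and $a=\alpha/s$ with $3/5\le\alpha<1$, the optimal population exponent is $(3-\alpha+o(1))/s$, and the exponent is at least $4\alpha/s$ outside a vanishing set of test points.

The gain comes from the bias. A split on a correlated noise feature slightly tilts the distribution of the true features in the cell, which moves all later cuts. Feature subsampling makes the depth of that split random. Above the threshold, the cuts move by more than the width of a leaf. The forest then averages randomly shifted grids, and their first-order biases cancel.

### 1.1 Related literature

Earlier work falls into two groups. The first treats randomization and noise features as regularizers (Mentch and Zhou, 2020, 2022). The theory in Mentch and Zhou (2022) concerns linear base learners. For population forests in the linear model, Soonaye, Pinot and Scornet (2026) prove that independent noise features reduce tree complexity and change impurity importances. Mei, Fan, Leng and Lv (2026) show that greedy splitting stabilizes the split counts of midpoint trees. In these population analyses, informative features are always cut at midpoints, so the effect studied here is absent.

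The second group studies the smoothing produced by random cut locations. The idea goes back to averaged shifted histograms (Scott, 1985). It gives rates faster than those of single trees for purely random forests (Arlot and Genuer, 2014) and Mondrian forests (Mourtada, Gaïffas and Scornet, 2020). Those algorithms randomize their cuts by design, whereas all our cuts maximize the CART criterion. For the single-tree barrier in linear and additive models, see Tan, Agarwal and Yu (2022).

Several tools are borrowed. The equation for an optimal cut is that of Lloyd (1982). The cube-root accuracy of sample cuts is familiar from Bühlmann and Yu (2002). Exponential potentials for allocation processes appear in Peres, Talwar and Wieder (2015). Our cancellation argument adapts the large sieve, using Selberg's majorant (see Vaaler, 1985).

## 2 Forests with correlated noise features

We write $f\lesssim g$ or $f=\tilde O(g)$ if $|f|\le C(\log n)^Cg$ for large $n$, so **this notation hides powers of $\log n$**. We write $f\ll g$ if $f\lesssim n^{-c}g$ for some $c>0$. Constants may depend on fixed parameters such as $s$, $\beta$ and $a$, but not on the cell, the test point or the loadings $\theta$ below. In lower bounds they do not depend on the tuning.

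### 2.1 Model

Let $X$ be uniform on $[0,1]^s$, and let
$$Y=\mu(X)+\varepsilon,\qquad \mu(x)=\beta_1x_1+\dots+\beta_sx_s .$$
We call $X_1,\dots,X_s$ the *signals*. The *noise features* $Z_1,\dots,Z_D\in\{-1,1\}$ are independent given $X$, with
$$\mathbb E(Z_r\mid X)=t\,\theta_r\,\psi(X),\qquad \psi(x)=\sum_{j=1}^s\big(x_j-\tfrac12\big).$$
Here $t=n^{-a}$ with $a>0$, or $t=0$. The error $\varepsilon$ is independent of $(X,Z)$, centered and sub-Gaussian, with variance $\sigma_0^2>0$. We observe $n$ independent copies of $(X,Z,Y)$.

Each $Z_r$ is a fair coin whose correlation with $X_j$ is $t\theta_r/\sqrt{12}$, and $Z$ is independent of $Y$ given $X$. A user can generate $Z$ without seeing $Y$ or knowing $\beta$. The loadings $\theta_r$ are drawn once, independently and uniformly from $[1,2]$, and all risks are conditional on them. "For typical loadings" means with probability tending to one over this draw.

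**Assumption 1.** (i) Every $\beta_j$ is nonzero, and $\log_2|\beta_i/\beta_j|\notin\mathbb Z$ for $i\ne j$. (ii) $\sum_j\beta_jv_j\neq0$ for every nonzero $v\in\{0,1,4^{-1},4^{-2},\dots\}^s$.

This holds for almost every $\beta$. Part (i) excludes ties between signals, as in Soonaye, Pinot and Scornet (2026). Part (ii) is automatic when all $\beta_j$ have the same sign.

### 2.2 Population and sample forests

The *gain* of a split is the square root of its CART impurity decrement. It equals $\sqrt{P_LP_R}\,|\mu_L-\mu_R|$, where $P_L,P_R$ are the conditional probabilities of the children and $\mu_L,\mu_R$ are their mean responses.

At each node, a tree draws $q$ of the $d=s+D$ features uniformly at random and makes a split of largest gain among them. If all $q$ features are constant on the node, it draws again. It stops at depth $l$ and predicts by the sample mean of the leaf, with $0/0=0$.

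* The **population forest** uses exact gains, as in Mei, Fan and Lv (2024).
* The **sample forest** is that of Breiman (2001) with maximal depth $l$. Each tree computes its gains and its leaf means from the same observations, which are either the full sample or a bootstrap resample. A node whose observations cannot be separated is a leaf.

We study the infinite forest $\hat\mu$ and
$$\operatorname{MSE}=\mathbb E\,[\hat\mu(X,Z)-\mu(X)]^2$$
at an independent test point. A forest of $B$ trees has risk $(1-1/B)\operatorname{MSE}+\operatorname{MSE}_{\rm tree}/B$. Hence our lower bounds hold for every $B$, and our upper bounds hold for $B\ge n$.

## 3 Advantages of noise features in CART random forests

### 3.1 A sharp correlation threshold

**Theorem 1.** *Let $s\ge1$ and let Assumption 1 hold.*

*(a) If $t=0$ or $a\ge 1/(s+2)$, then for all loadings and all $D\ge0$, $q$ and $l$, the population forest satisfies*
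$$\operatorname{MSE}\gtrsim n^{-2/(s+2)}.$$

*(b) If $0<a<1/(s+2)$, there are constants $\gamma\in(0,1)$ and $c_0>0$, and depths $l=l_n$, with the following property. For $D=\lceil c_0\log_2n\rceil$, $q=\lceil\gamma d\rceil$ and typical loadings,*
$$\operatorname{MSE}\lesssim 2^{-D/2}\,n^{-2/(s+2)}\le n^{-2/(s+2)-c_0/2}.$$
*This holds for the population forest, and also for the sample forest if $s\ge2$.*

The proof is in Section B.3.

**Remark 1.** Part (a) includes $D=0$. Deleting the irrelevant features from the population forest in part (b) therefore makes it polynomially worse, even if it is then retuned optimally.

**Remark 2.** The threshold $n^{-1/(s+2)}$ is the side length of a leaf in an optimally tuned tree. An early noise split moves cuts by about $t$, so it matters once $t$ exceeds this length.

### 3.2 The size of the gain

The constant $c_0$ in our proof is small. With more signals, the gain is a fixed proportion of the exponent. Define
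$$S_n=\big\{x:\ \operatorname{dist}(x_j,2^{-k}\mathbb Z)\ge2^{-k}(\log n)^{-2}\ \text{ for all } j\le s,\ 0\le k\le\log_2n\big\}.$$
Its complement in $[0,1]^s$ has volume $O(1/\log n)$.

**Theorem 2.** *For every $\alpha\in[3/5,1)$ and $\eta>0$ there is $s_0$ such that the following holds. Let $s\ge s_0$, $a=\alpha/s$ and $D=\lceil\log^2n\rceil$, and let Assumption 1 hold. There are $\gamma\in(0,1)$ and $l=l_n$ such that, for $q=\lceil\gamma d\rceil$ and typical loadings, both forests satisfy*
$$\operatorname{MSE}\lesssim n^{-(3-\alpha-\eta)/s},\qquad \mathbb E\big[(\hat\mu-\mu)^2\,1\{X\in S_n\}\big]\lesssim n^{-4\alpha/s}.$$
*Conversely, for typical loadings and all $q$ and $l$, the population forest satisfies $\operatorname{MSE}\gtrsim n^{-(3-\alpha)/(s+3)}$.*

The proof is in Section B.4.

**Remark 3.** When $t=0$, the pointwise MSE of the population forest is at least $cn^{-2/(s+2)}$ on half of the cube, for every tuning (Section B.2). For $\alpha$ near one, the noise features thus nearly double the exponent on $S_n$.

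**Remark 4.** Our lower bounds concern the population rule only. The theorems do not cover a fixed nonzero correlation or a nonlinear $\mu$. We do not determine the optimal exponent for fixed $s$ when $a<1/(s+2)$, and our $s_0$ is large.

## 4 General results on randomly shifted partitions

The forest at a test point depends only on the law of the branch through that point. We may therefore let the exogenous randomness $\Theta$ be one i.i.d. sequence of candidate sets, called *rounds*, used along every branch. A *signal round* contains a signal, and a *noise round* does not.

**Definition 1 (Route).** The route of $\Theta$ is the following sequence of $l$ splits. In a signal round, split the available signal with the largest $|\beta_j|2^{-J_j}$, where $J_j$ is its current number of splits. In a noise round, split the available unsplit noise feature with the largest loading, if there is one.

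The route is the analogue of the uniform CART process of Mei, Fan and Lv (2024). It depends on $\theta$ only through the ordering of the loadings.

Fix $j$, and now let $J_j$ denote its final count. Let $k_r$ be the number of splits of $X_j$ that precede the split of $Z_r$, with $k_r=\infty$ if $Z_r$ is not split. Put
$$b_k(u)=(u-u_-)(u_+-u)$$
on each dyadic interval $[u_-,u_+]$ of length $2^{-k}$, and $b_\infty=0$. For a test point $(x,z)$, define
$$L_\theta(u)=\frac16\sum_{r=1}^Dz_r\theta_r\,b_{k_r}(u).$$
We will see that $tL_\theta$ is the first-order displacement of the grid along $X_j$.

Primes refer to an independent copy $\Theta'$. The first level at which two routes differ is
$$K=\min\big\{k:\{r:k_r\le k\}\ne\{r:k_r'\le k\}\big\},\qquad\min\varnothing=\infty.$$

**Proposition 1 (Cancellation).** *Let $l\le\log_2n$. Fix $j$, a test point $(x,z)$, and a cube $\mathcal Q\subset[1,2]^D$ of side $\omega$ on which the ordering of the loadings is constant. Let the event $G$ and the variables $\varphi_0$ and $\rho\ge0$ be functions of $\Theta$ that do not depend on $\theta\in\mathcal Q$.*

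*Call an interval $I\ni x_j$* aligned at $\theta$ *if the endpoints of $I-\varphi_0-tL_\theta(x_j)$ are within $\rho$ of two consecutive multiples of $2^{-J_j}$, in order.*

*There is a function $U$ on $\mathcal Q$ such that every random interval that is aligned at $\theta$ on $G$, with center $\bar x_j$, satisfies*
$$\big|\mathbb E_\Theta[(x_j-\bar x_j)1_G]\big|\le U(\theta)+2\,\mathbb E_\Theta[\rho1_G]+1/n,$$
*and*
$$\frac1{|\mathcal Q|}\int_{\mathcal Q}U^2\lesssim\mathbb E_{\Theta,\Theta'}\Big[2^{-J_j-J_j'}1_G1_{G'}\,1\Big\{2^{-K}\operatorname{dist}(x_j,2^{-K}\mathbb Z)\le\frac{12D\,2^{-J_j}}{t\omega}\Big\}\Big].\tag{1}$$
*The last indicator equals one when $K=\infty$.*

Errors within the tolerance $\rho$ may depend arbitrarily on the data. This is why the proposition also covers sample CART.

**Proposition 2 (Lower bound).** *There are constants $c,C_1>0$ with the following property. Let $0\le k\le\log_2n$ be an integer, and let $\xi\in(0,1]$ be a multiple of $2^{-k}$ with $t\xi\le2^{-k}(\log n)^{-C_1}$. Suppose that $\xi=1$, or that for each $\Theta$ the split counts do not depend on the test point. Then, for large $n$, the population forest satisfies*
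$$\operatorname{MSE}\ge c\min\{\xi4^{-k},\,2^{ks}/n\}.$$

The propositions are proved in Sections B.1 and B.2.

---

# Supplementary Material

Section A states six lemmas, Section B proves the main results, and Section C proves the lemmas.

## A Technical preparation

### A.1 Geometry of the cuts

A cell $A$ consists of a box for $X$ and constraints $Z_r=z_r$ for $r\in S$. We assume $|S|\le2\log_2n$. The box has center $\bar x$, sides $w_j$ and longest side $w_*$. Put $\sigma=t\sum_{r\in S}z_r\theta_r$.

Let $p$ be the density of $X_j$ given $A$, and let $g(v)=\mathbb E(\mu\mid A,X_j=v)$. For a cut of $X_j$ at $v$, put
$$\Gamma(v)=g(v)-(\mu_L+\mu_R)/2.$$
In Lemmas 1 and 2, $\theta$ ranges over $[0,2]^D$.

**Lemma 1.** *We have $(\log p)'=\tilde O(t)$, $g'=\beta_j+\tilde O(t^2)$ and $\Gamma'=\beta_j/2+\tilde O(t)$. The best cut of $X_j$ is the unique zero of $\Gamma$. It equals*
$$\bar x_j+\sigma w_j^2/24+w_jR_1,\tag{2}$$
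*where $R_1=\tilde O(t^2w_*)$ and the first derivatives of $R_1$ in $(\bar x,w,\theta)$ are $\tilde O(t^2)$. Its gain is $|\beta_j|w_j(1+\tilde O(t))/4$. For $r\notin S$, the gain of $Z_r$ is*
$$\frac{t\theta_r|\operatorname{Cov}(\mu,\psi\mid A)|}{\sqrt{1-t^2\theta_r^2\,\mathbb E(\psi\mid A)^2}},\qquad\text{where}\quad \operatorname{Cov}(\mu,\psi\mid A)=\frac1{12}\sum_j\beta_jw_j^2+\tilde O(tw_*^2).\tag{3}$$

Prescribe at most $2\log_2n$ successive splits, by naming the feature and the child at each step, and place the cuts by (2). The *address* $u$ of an endpoint is its dyadic position when $\theta=0$. Define $J_j$, $k_r$ and $L_\theta$ from this sequence as in Section 4.

**Lemma 2.** *Each endpoint of the $j$th side equals $u+tL_\theta(u)+R(\theta)$, where*
$$R(0)=0,\qquad|R(\theta)-R(\tilde\theta)|\lesssim t^2\|\theta-\tilde\theta\|_\infty.$$
*It also equals $u(1+\tilde O(t))$. Moreover, $w_j=2^{-J_j}(1+\tilde O(t))$, and a cell at depth $i$ has probability $2^{-i}(1+\tilde O(t))$.*

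### A.2 The route

Let $q=\lceil\gamma d\rceil$ with $\gamma$ fixed, $D\to\infty$ and $l\le\log_2n$. The probability $\pi_n$ of a noise round tends to $\pi=(1-\gamma)^s$. Let $J_j(k)$ be the counts after $k$ signal rounds, ignoring the depth limit, and put
$$Q=\max_{k\le l}\ \max_{j\le s}\ 2^{|J_j(k)-k/s|}.$$

**Lemma 3.** *If $0<\kappa<\log_2(1/\pi)$, then $\mathbb EQ^\kappa\lesssim1$.*

**Lemma 4.** *The following hold for large $n$.*

*(a) Let $m_0=\lceil40D/\pi\rceil$ and $l\ge m_0+D$. Let $\mathcal E$ be the event that all noise features are split before signal round $m_0$. If $\gamma$ is close enough to one, depending on $s$, then*
$$\mathbb P(\mathcal E^c)\le2^{-12D},\qquad\mathbb P(\mathcal E\cap\mathcal E',\,K=\infty)\le2^{1-12D}.$$

*(b) If $q>l$, then $\mathbb P(K\ge k,\ J_j\ge k,\ J'_j\ge k)\le(2\gamma/\pi)^k$ for all $k$.*

### A.3 Trees follow the route

Now let $D\lesssim1$. Put $\zeta_A=(n\mathbb P(A))^{-1/2}$ and $\zeta=(2^l/n)^{1/2}$.

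**Lemma 5.** *With probability at least $1-n^{-2}$ over the data and the resample, the following hold for all cells $A$.*

*(i) If $A$ contains observations, their mean is $\mathbb E(\mu\mid A)+\tilde O(\zeta_A)$.*

*(ii) If $\zeta_A\ll1$, the sample gain of every split of $A$ is within $\tilde O(\zeta_A)$ of its exact gain.*

*(iii) If $\zeta_A\ll w_j$, every best sample cut of $X_j$ is within $\tilde O((w_j\zeta_A^2)^{1/3})$ of (2).*

Call $\theta$ *separated* if any two loadings differ by at least $D^{-3}$.

**Lemma 6.** *Let $\theta$ be separated and $Q\le t^{-1/3}$. Then the population tree follows the route. On the event of Lemma 5, the following hold along a branch of the sample tree, for as long as all sides are $\gg\zeta$.*

*(i) The tree makes the route's choice in every signal round, whichever noise features it has split. Its sides are $2^{-J_j}(1+o(1))$, in terms of the current counts.*

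*(ii) If $tw_*^2\gg\zeta_A$ at each noise split, the tree follows the route. Its endpoints are then within $\tilde O((\zeta^2\max_j2^{-J_j})^{1/3})$ of those of the population branch with the same choices of children, where $J_j$ are the final counts.*

### A.4 Reduction to the first-order bias

For a population tree, the mean square of the difference between the prediction and $\mathbb E(\mu\mid\text{leaf})$ is $O(2^l/n)$ (Arlot and Genuer, 2014, Proposition 2). For a sample tree, Lemma 5(i) bounds it by $\tilde O(1)\sum_A\mathbb P(A)\zeta_A^2\lesssim\zeta^2$. The event on which Lemma 5 fails contributes $\tilde O(1/n)$, by Cauchy–Schwarz and sub-Gaussianity.

By Lemma 1, $\mathbb E(\mu\mid A)=\mu(\bar x)+\tilde O(tw_*^2)$. Jensen's inequality therefore gives, for either forest and any event $G$ determined by $(\Theta,X,Z)$,
$$\operatorname{MSE}\lesssim\zeta^2+\mathbb E\Big[\sum_j\big(\mathbb E_\Theta[(X_j-\bar x_j)1_G]\big)^2+\big(\mathbb E_\Theta[tw_*^21_G+w_*1_{G^c}]\big)^2\Big].\tag{4}$$
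Here $\bar x$ and $w_*$ belong to the leaf of the test point. For the sample forest, the data and the resample are held fixed inside $\mathbb E_\Theta$ and satisfy Lemma 5. The same bound holds with both sides restricted to $X\in S_n$. Since $Dt\to0$, the law of $(X,Z)$ is at most twice the uniform law, which we use when bounding (4).

Divide $[1,2]^D$ into cubes of side $\omega\le D^{-3}$. The cubes consisting of separated loadings have total volume $1-O(1/D)$. By Markov's inequality, an upper bound on the average of (4) over each such cube holds for typical loadings, at the cost of a factor $\log n$.

Finally, the set of $x_j\in[0,1]$ with $2^{-K}\operatorname{dist}(x_j,2^{-K}\mathbb Z)\le y$ has length at most $2\cdot4^Ky$. Suppose that $G\subset G_0$, where $G_0$ does not depend on the test point and $2^{-J_j}\le hQ$ on $G_0$. Then the integral of (1) over the test point is
$$\lesssim h^2\,\mathbb E\big[Q^2Q'\,1_{G_0}1_{G_0'}\min\{1,\,4^Kh/(t\omega)\}\big].\tag{5}$$

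## B Proofs of the main results

### B.1 Proof of Proposition 1

Write $v=2^{-J_j}$, $\varphi=x_j-\varphi_0-tL_\theta(x_j)$ and $\operatorname{saw}(y)=y-\lfloor y\rfloor-1/2$. If $I\ni x_j$ is aligned, there is an integer $i$ with
$$iv-\rho\le\varphi\le(i+1)v+\rho,\qquad\big|x_j-\bar x_j-\varphi+(i+\tfrac12)v\big|\le\rho .$$
Since the floor function is monotone, for every $y>0$,
$$v\operatorname{saw}\Big(\frac{\varphi+\rho+y}v\Big)-2\rho-y\ \le\ x_j-\bar x_j\ \le\ v\operatorname{saw}\Big(\frac{\varphi-\rho-y}v\Big)+2\rho+y .$$
Multiply by $1_G$, and average over $\Theta$ and over $y\in(0,1/n)$. Let $U$ be the sum of the absolute values of the two averaged sawtooth terms. This gives the first claim.

After averaging over $y$, the sawtooth has mean zero and its $\nu$th Fourier coefficient is at most $\min\{1/|\nu|,n/\nu^2\}$ in modulus. These bounds sum to $O(\log n)$, and $J_j$ takes at most $l+1$ values. Write $\mathrm e(\cdot)$ for the complex exponential of period one. By Minkowski's inequality, it suffices to bound the average over $\mathcal Q$ of
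$$\big|\mathbb E_\Theta\big[1_G1\{J_j=J\}\,2^{-J}\chi\,\mathrm e(-\nu2^JtL_\theta(x_j))\big]\big|^2\tag{6}$$
for each $J$ and $\nu\ne0$. Here $|\chi|=1$, and $\chi$ does not depend on $\theta$. With the routes held fixed, (6) is defined for all $\theta\in\mathbb R^D$.

Selberg's construction gives a function $M\ge1_{[0,1]}$ on $\mathbb R$ with integral $1+1/D$ whose Fourier transform vanishes outside $[-D,D]$. Bound the uniform density on $\mathcal Q$ by a product of rescaled copies of $M$. Its total mass is $(1+1/D)^D<3$.

Expand the square in (6) and integrate over $\theta$. A pair $(\Theta,\Theta')$ contributes zero unless
$$2^Jt\omega\,|b_{k_r}(x_j)-b_{k_r'}(x_j)|\le6D\quad\text{for all }r.$$
The remaining pairs contribute at most $3\cdot4^{-J}$ each. If $K<\infty$, some $r$ has $\min(k_r,k_r')=K<\max(k_r,k_r')$. Since
$$b_k(u)-b_{k+1}(u)=2^{-k-1}\operatorname{dist}(u,2^{-k}\mathbb Z)\ge0,$$
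this $r$ has $|b_{k_r}(x_j)-b_{k'_r}(x_j)|\ge2^{-K-1}\operatorname{dist}(x_j,2^{-K}\mathbb Z)$. This proves (1). ∎

### B.2 Proof of Proposition 2 and Remark 3

**Empty leaves.** Let $e_A=(1-\mathbb P(A))^n$. The bias of the forest is
$$\mathcal B=\mu-\mathbb E_\Theta[(1-e_A)\mathbb E(\mu\mid A)],$$
where $A$ is the leaf of the test point. Thus $\mathbb E[\mathcal B\mu]\ge(\inf e_A)\,\mathbb E\mu^2$.

Fix a small $c_1>0$. If $\inf e_A\ge c_12^{-k}$, the claim follows by Cauchy–Schwarz. By Lemma 2, this covers $l>2\log_2n$. Otherwise all leaves have $e_A\le2c_12^{-k}$, because their probabilities agree up to a factor $1+\tilde O(t)$.

**Small leaves.** Suppose that $\mathbb P(J_j>k\text{ for all }j)\ge1/2$, where $J_j$ now counts the splits on the test point's branch. Write $\hat\mu=\sum_iW_iY_i$. Let $\mathcal N$ index the observations whose signals are within sup-distance $2^{-k}$ of those of the test point.

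Then $\mathbb E\sum_{i\in\mathcal N}W_i\ge1/4$ and $\mathbb E|\mathcal N|\le2^sn2^{-ks}$. The weights are independent of the errors, so
$$\operatorname{MSE}\ge\sigma_0^2\,\mathbb E\sum_iW_i^2\ge\frac{\sigma_0^2}{16\,\mathbb E|\mathcal N|}\ge c\,\frac{2^{ks}}n.\tag{7}$$

**A long side.** Otherwise $\mathbb P(J_j\le k)\ge1/(2s)$ for some $j$. We test the bias against
$$f(v)=\operatorname{saw}(2^kv)1\{v\le\xi\},\qquad F(v)=\int_0^vf=-2^{k-1}b_k(v)1\{v\le\xi\}.$$
By Lemma 2, an endpoint in $[0,3\xi]$ is within $\tilde O(t\xi)$ of its address. Let $I$ be the $j$th side of a leaf $A$, and let $\bar g=\mathbb E(\mu\mid A)$.

Suppose first that $J_j\le k$. Lemma 1 gives $((g-\bar g)p)'=\beta_jp\,(1+\tilde O(t))$, so integration by parts yields
$$\operatorname{Cov}(\mu,f(X_j)\mid A)=\big[(g-\bar g)pF\big]_{\partial I}+\beta_j(1+\tilde O(t))\,\mathbb E(|F(X_j)|\mid A).$$
The factor $(g-\bar g)p$ is bounded, and $F$ is Lipschitz and vanishes at the addresses of both endpoints. The boundary term is therefore $\tilde O(t\xi)$. It is zero unless an endpoint lies in $(0,\xi]$, in which case $I\subset[0,3\xi]$.

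Suppose next that $J_j>k$. Then $f$ is nondecreasing on $I$ outside a part of length $\tilde O(t\xi)$. Hence the covariance divided by $\beta_j$ is at least $-\tilde O(t\xi)$. It is again zero unless $I\subset[0,3\xi]$.

Summing over the leaves and averaging over $\Theta$,
$$\beta_j^{-1}\mathbb E[\mathcal Bf(X_j)]\ge\tfrac12\mathbb E\big[|F(X_j)|1\{J_j\le k\}\big]-\tilde O(t\xi^2)-Cc_12^{-k}\xi .$$
The first term is at least $c2^{-k}\xi$. This is clear if the counts do not depend on the test point. If $\xi=1$, it holds because $|F|\ge c2^{-k}$ outside a set of length $1/(4s)$. Take $c_1$ small and $C_1$ large. Since $\mathbb Ef^2\le\xi$, we obtain $\mathbb E\mathcal B^2\ge c\,\xi4^{-k}$. ∎

**Proof of Remark 3.** When $t=0$, all cuts are dyadic and the law of the counts does not depend on the test point. Put $e=(1-2^{-l})^n$. The bias is an affine function of the $\pm1$ binary digits of $x$. Digit $k+1$ of $x_j$ has coefficient
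$$\beta_j2^{-k-2}\{1-(1-e)\mathbb P(J_j>k)\}.$$
If the term in braces is at least $1/(2s)$ for some $j$, flipping this digit shows that $|\mathcal B|\ge c2^{-k}$ on half of the cube. Otherwise the argument for (7) applies at every test point. Take $2^{-k}$ of order $n^{-1/(s+2)}$. ∎

### B.3 Proof of Theorem 1

For part (a), apply Proposition 2 with $\xi=1$ and the largest $k$ such that $2^{-k}\ge n^{-1/(s+2)}(\log n)^{C_1}$. We turn to part (b).

**Step 1: parameters.** Choose $\gamma$ so close to one that Lemma 4(a) applies and Lemma 3 applies with $\kappa=3/a>9$. Put
$$\delta=\tfrac1{20}\min\{a,\ 1/(s+2)-a\}.$$
Choose $c_0$ so small that $4^{m_0}2^{7D}\le n^\delta$. Set
$$m=\Big\lceil\frac s{s+2}(\log_2n-7D)\Big\rceil,\qquad l=m+D,\qquad h=2^{-m/s}.$$
Up to constant factors, $h^{s+2}=2^{7D}/n$ and $\zeta=h2^{-3D}$. Also $h\le n^{\delta-1/(s+2)}\le n^{-39\delta}$.

Take $1/\omega$ to be an integer such that $\tau:=t\omega$ is within a factor two of $hn^\delta$. Then $\omega\ll1$. Fix a cube $\mathcal Q$ of separated loadings and a point $\theta^0\in\mathcal Q$.

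**Step 2: a crude bound.** Suppose that $Q\le t^{-1/3}$. There are at most $D$ noise splits, and $h\gg\zeta$. By Lemma 6, either tree follows the signal rounds of the route until it has made $m$ signal splits or some side has fallen below $h$. In both cases its leaf has $w_*\lesssim hQ^2$. Since $\mathbb P(Q>t^{-1/3})\lesssim1/n$, any event $G$ satisfies
$$\mathbb E_\Theta[w_*1_{G^c}]\lesssim h\,\mathbb P_\Theta(G^c)^{1/2}+1/n.\tag{8}$$

**Step 3: the good event.** Let $G_0=\mathcal E\cap\{Q\le2^{2D}\}$. Lemmas 3 and 4 give $\mathbb P(G_0^c)\lesssim2^{-12D}$.

On $G_0$ we have $Q\le n^\delta\le t^{-1/3}$. The route has exactly $m$ signal splits, and all its sides are at least of order $h2^{-2D}\gg\zeta$. At each noise split,
$$tw_*^2\gtrsim n^{-a-\delta}\gg n^{\delta-1/2}\gtrsim\zeta_A .$$
So both trees follow the route. Sample endpoints are within $\tilde O((hQ\zeta^2)^{1/3})\lesssim h$ of population endpoints.

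Put $W=h^{2/3}$. Let $A^0$ be the box of the test point after $\lfloor2m/3\rfloor>m_0$ signal splits of the population tree with loadings $\theta^0$. Up to constants, its sides lie between $W/Q$ and $WQ$.

Let $G$ be the part of $G_0$ on which $x$ is at distance at least $\tau n^\delta$ from the boundary of $A^0$. For fixed $\Theta$ and $z$, these boxes partition the cube. So, jointly over $\Theta$ and the test point,
$$\mathbb P(G_0\setminus G)\lesssim\tau n^{2\delta}/W\lesssim h^{1/3}n^{3\delta}\le n^{-\delta}.\tag{9}$$

**Step 4: alignment.** Work on $G$, and let $\theta\in\mathcal Q$. Put $T_\theta=tL_{\theta-\theta^0}(x_j)=\tilde O(\tau)$. The function $tL_{\theta-\theta^0}$ is $\tilde O(\tau)$-Lipschitz, and the addresses of the $j$th side of $A^0$ are within $\tilde O(t+WQ)$ of $x_j$.

By Lemma 2, changing $\theta^0$ to $\theta$ therefore moves both endpoints of that side by
$$T_\theta+\tilde O\big(\tau(t+WQ)\big).$$
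In particular, the moved box and its sample version still contain $x$.

By (2), all later population cuts are midpoints up to $\tilde O(W^2Q^2)$. Hence the endpoints of the leaf are close to consecutive points of a lattice
$$y_0+T_\theta+v\mathbb Z,\qquad v=2^{-J_j}(1+\tilde O(t)).$$
Here $y_0+v\mathbb Z$ is the regular subdivision of the side of $A^0$, and $y_0$ is its point nearest to $x_j$. Neither $y_0$ nor $v$ depends on $\theta$.

The two lattice points are within $\tilde O(\tau)$ of $y_0+T_\theta$. Replacing $v$ by $2^{-J_j}$ thus moves them by $\tilde O(t\tau)$. So the leaf is aligned, with $\varphi_0=y_0-tL_{\theta^0}(x_j)$ and
$$\rho\lesssim\tau(t+WQ)+W^2Q^2\lesssim hn^{-\delta}.$$
For the sample tree, add $\tilde O((hQ\zeta^2)^{1/3})$ to $\rho$.

**Step 5: conclusion.** On $\mathcal E\cap\mathcal E'$, either $K\le m_0$ or $K=\infty$. By Cauchy–Schwarz and Lemmas 3 and 4, the quantity (5) is
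$$\lesssim h^2\big(4^{m_0}n^{-\delta}+2^{-6D}\big)\lesssim h^22^{-6D}.$$
Combine this with (4), (8), (9) and Proposition 1. Averaged over $\mathcal Q$, the population forest has
$$\operatorname{MSE}\lesssim h^22^{-6D}\lesssim n^{-2/(s+2)}\,2^{(14/(s+2)-6)D}\le n^{-2/(s+2)}2^{-D}.$$
The sample forest has the additional term
$$(h\zeta^2)^{2/3}\lesssim h^22^{-4D}\lesssim n^{-2/(s+2)}\,2^{(14/(s+2)-4)D}.$$
For $s\ge2$, the last factor is at most $2^{-D/2}$. ∎

### B.4 Proof of Theorem 2

**Step 1: parameters.** Put $\eta_0=\min\{\eta/6,(1-\alpha)/4\}$ and $\kappa=16/(1-\alpha)\ge40$. Fix $\pi<2^{-\kappa}$ with $(2\pi)^{\eta_0}\le1/4$, and set $\gamma=1-\pi^{1/s}$. Take $s_0\ge20/\eta_0$ so large that $2\gamma/\pi\le4^{-\kappa}$ for all $s\ge s_0$. Set
$$l=\lfloor(1-20/s)\log_2n\rfloor,\qquad m=\lfloor(1-\eta_0)l\rfloor,\qquad h=2^{-m/s},\qquad\omega=D^{-3}.$$
Then $q>l$, $\zeta\le n^{-10/s}$ and $h\lesssim n^{-(1-2\eta_0)/s}\ll t$.

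Let $G=G_0$ be the event that $Q\le t^{-1/3}$ and the route has at least $m$ signal splits. Then
$$\mathbb P(G^c)\lesssim t^{\kappa/3}+2^l(2\pi)^{\eta_0l}\lesssim t^2.$$
On $G$, all sides are $\gtrsim n^{-2/s}$ and $tw_*^2\gtrsim n^{-3/s}$. By Lemma 6 both trees follow the route, and their endpoints differ by $\tilde O(t^2)$.

**Step 2: alignment.** On $G$, the addresses of the leaf's $j$th side are within $\tilde O(t+hQ)$ of $x_j$. Since $L_\theta$ is $\tilde O(1)$-Lipschitz, Lemma 2 shows that the leaf is aligned with $\varphi_0=0$ and $\rho\lesssim t^2Q$. All terms in (4), other than those coming from $U$, are therefore $\lesssim t^4$.

**Step 3: the global bound.** On $G$ we have $2^{-J_j}\le hQ\le h^{2/3}$. Lemma 4(b) gives
$$\mathbb P(G\cap G',\,K\ge k)\le4^{-\kappa k}\qquad\text{for }k\le\tfrac23\log_2(1/h).\tag{10}$$
Summing over $k$ yields $\mathbb E[1_G1_{G'}\min\{1,4^Kh/t\}^2]\lesssim(h/t)^2$. By Cauchy–Schwarz, (5) is $\lesssim h^3/t$. Since $4\alpha\ge3-\alpha$,
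$$\operatorname{MSE}\lesssim h^3/t+t^4\lesssim n^{-(3-\alpha-\eta)/s}.$$

**Step 4: the bound on $S_n$.** Put $y=n^{(1-\alpha)/(4s)}$, so that $h/t\lesssim y^{-2}$. For $x\in S_n$, the last indicator in (1) vanishes unless $4^{-K}\lesssim Qy^{-2}$. This requires $Q>y$ or $4^K\gtrsim y$.

By Lemma 3 and (10), that has probability $\lesssim y^{-\kappa}=n^{-4/s}$ on $G\cap G'$. Hence (1) is $\lesssim h^2n^{-2/s}\le t^4$. The risk on $S_n$ is therefore $\lesssim t^4=n^{-4\alpha/s}$.

**Step 5: the converse.** Depths $l>2\log_2n$ are covered by the empty-leaf argument in Section B.2. At smaller depths, Lemmas 1 and 2, together with (11) below, show that the gains equal
$$|\beta_j|2^{-J_j}/4\qquad\text{and}\qquad t\theta_r\Big|\sum_j\beta_j4^{-J_j}\Big|\Big/12,$$
up to factors $1+\tilde O(t)$.

There are $\tilde O(1)$ count vectors and pairs of features. For each of them, the ratio of the two displayed scores is within $t^{1/2}$ of one with probability $O(t^{1/2})$ over the loadings. So for typical loadings, every comparison is decided by the counts alone, and the counts do not depend on the test point.

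Apply Proposition 2 with $2^{-k}$ of order $(t/n)^{1/(s+3)}$ and
$$\xi=2^{-k}\lfloor t^{-1}(\log n)^{-C_1}\rfloor.$$
We have $\xi\le1$ because $a<1/(s+2)$. Both terms in the minimum are $\gtrsim n^{-(3-\alpha)/(s+3)}$. ∎

## C Proofs of the key lemmas

### C.1 Proof of Lemma 1

On the box, the density of $X$ given $A$ is proportional to
$$\prod_{r\in S}(1+tz_r\theta_r\psi)=\exp(\sigma\psi+R_0).$$
Here $R_0$ and its derivatives of order at most three in $(x,\theta)$ are $\tilde O(t^2)$. Differentiating under the integral gives
$$(\log p)'=\sigma+\mathbb E(\partial_jR_0\mid A,X_j),\qquad g'=\beta_j+\operatorname{Cov}(\mu,\partial_jR_0\mid A,X_j).$$

Rescale the box to the unit cube. The two correction terms become ratios of integrals of smooth functions over a fixed domain, with denominators $1+\tilde O(t)$. They and their first derivatives are thus $\tilde O(t^2)$, and the covariance is $\tilde O(t^2w_*)$.

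Write $v=\bar x_j+w_j\nu$. Without the corrections, a child of width $w$ has mean equal to its midpoint plus $\sigma w^2/12+O(\sigma^2w^3)$. Also, $\Gamma/w_j$ is an integral of $g'$ against bounded weights determined by $p$ and $\nu$. It follows that
$$\frac{\Gamma(v)}{\beta_jw_j}=\frac\nu2-\frac{\sigma w_j(1+4\nu^2)}{48}+R_2 ,$$
where $R_2=\tilde O(t^2w_*)$ has first derivatives $\tilde O(t^2)$ in $(\nu,\bar x,w,\theta)$. This gives the formula for $\Gamma'$. The implicit function theorem gives (2) for the zero of $\Gamma$.

The impurity decrement has derivative $-2p(v)(\mu_R-\mu_L)\Gamma(v)$, and $\mu_R-\mu_L=\beta_jw_j(1+\tilde O(t))/2$. So this zero is the unique best cut, and its gain is as stated.

The gain of $Z_r$ is $|\operatorname{Cov}(\mu,Z_r\mid A)|/\operatorname{Var}(Z_r\mid A)^{1/2}$. Conditional independence of the noise features gives (3). ∎

### C.2 Proof of Lemma 2

By Lemma 1, each split halves the probability of the cell up to a factor $1+\tilde O(t)$. Each signal split does the same to its side. There are $O(\log n)$ splits, which gives the claims about widths and probabilities. An endpoint is a sum of widths of pieces to its left, so it equals $u(1+\tilde O(t))$.

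By (2), a cut is the average of two earlier endpoints plus a term that is $\tilde O(t)$-Lipschitz in the endpoints and in $\theta$. By induction, all endpoints are $\tilde O(t)$-Lipschitz in $\theta$.

Consider a dyadic interval of length $2^{-k}$. The midpoint value of $b_i$ exceeds the average of its endpoint values by $4^{-k}/4$ if $i\le k$, and by zero if $i>k$. For $tL_\theta$, this excess is therefore $\sigma4^{-k}/24$, with $\sigma$ evaluated when the interval is cut.

So the remainder $R$ at the new cut is the average of the two earlier remainders plus
$$\sigma(w_j^2-4^{-k})/24+w_jR_1.$$
This increment vanishes at $\theta=0$ and is $\tilde O(t^2)$-Lipschitz in $\theta$. Summing over the splits proves the lemma. ∎

### C.3 Proof of Lemma 3

The case $s=1$ is trivial. Let $N_j$ be $J_j(k)-\log_2|\beta_j|$, centered so that $\sum_jN_j=0$. A signal round selects the available index $j^*$ with the smallest $N_j$. For a small $\lambda>0$ and either sign, put
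$$V=\lambda^{-1}\log\sum_je^{\pm\lambda N_j},\qquad y_j=e^{\pm\lambda N_j-\lambda V}.$$
Then $y$ is a probability vector with $\min_jy_j\le e^{-\lambda V}$. One round changes $V$ by $\pm(y_{j^*}-1/s)+O(\lambda)$.

Put $\kappa_0=\kappa\log2$ and $g_0=-\log(1-\gamma)$, so that $\kappa_0<g_0s$. As $d\to\infty$, the available signals converge in law to a Bernoulli($\gamma$) subset conditioned to be nonempty. For this limit, we claim that
$$\mathbb E\exp\{\pm\kappa_0(y_{j^*}-1/s)\}<1\qquad\text{whenever }\min_jy_j=0 .$$

The value $y_{j^*}$ is the smallest available weight for the sign $+$, and the largest for the sign $-$. Hence the expectation is convex on each set of vectors $y$ with a fixed ordering. It suffices to check the vectors that are uniform on $i<s$ coordinates.

The available set meets $i$ given coordinates with probability $(1-e^{-g_0i})/(1-e^{-g_0s})$. It is contained in them with probability $(e^{g_0i}-1)/(e^{g_0s}-1)$. So the claim reads $F_-(i)>F_-(s)$ and $F_+(i)<F_+(s)$, where
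$$F_\pm(i)=(e^{\pm g_0i}-1)(e^{\pm\kappa_0/i}-1).$$
As functions of $\log i$, $\log F_-$ is strictly concave and $\log F_+$ is strictly convex. This is because $x/(e^x-1)$ decreases and $x/(1-e^{-x})$ increases. Both functions take the same value at $s$ as at $\kappa_0/(g_0s)<1$. The claim follows.

By continuity and compactness, for small $\lambda$ and large $d$,
$$\mathbb E(e^{\kappa_0V_{k+1}}\mid\text{past})\le(1-c)e^{\kappa_0V_k}+C.$$
Thus $\mathbb Ee^{\kappa_0V_k}$ is bounded for both signs. Since $V\ge\max_j(\pm N_j)$, summing over $k\le l$ proves the lemma. ∎

### C.4 Proof of Lemma 4

**(a)** Let *slot* $i$ be the run of noise rounds just before signal round $i$. The slot lengths are i.i.d. geometric variables, independent of the contents of the signal rounds.

While an unsplit noise feature remains, each slot produces a split with conditional probability at least $\pi/2$. Hence
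$$\mathbb P(\mathcal E^c)\le2^D(1-\pi/4)^{m_0}\le2^{-12D}.$$

Condition on $\Theta'$ and on the signal rounds of $\Theta$. On $\mathcal E\cap\mathcal E'\cap\{K=\infty\}$, all $D$ noise splits of $\Theta$ occur in those of the first $m_0$ slots where the count of $X_j$ lies in $\{k_1',\dots,k_D'\}$. Let $T$ be the number of these slots.

Call a signal round a *miss* if the signal minimizing $N_i$ is unavailable. Let $M$ count the misses among the first $m_0$ signal rounds. The quantity $(N_j-\min_iN_i-1)_+$ can increase only at a miss, and then by at most one.

Over $2s$ consecutive signal rounds without a miss, $\min_i(J_i-\log_2|\beta_i|)$ rises by at least two. If $X_j$ is not split during them, the quantity above falls by at least one. So there are at most $2M+C$ disjoint blocks of $2s$ signal rounds without a split of $X_j$. Consequently,
$$T\le2s(D+2M+C).$$

A miss has conditional probability at most $1-\gamma$. For any fixed $\vartheta>0$ and $\gamma$ close to one,
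$$\mathbb P(M>\vartheta m_0)\le2^{m_0}(1-\gamma)^{\vartheta m_0}\le2^{-m_0}\le2^{-12D}.$$
Put $y=2^{14}$. Choose $\vartheta$ small and then $\gamma$ close to one, so that $y\pi_n\le1/2$ and $2y\pi_nT\le D$ whenever $M\le\vartheta m_0$. The probability that $T$ given slots contain at least $D$ rounds is then at most
$$y^{-D}\Big(\frac{1-\pi_n}{1-y\pi_n}\Big)^T\le y^{-D}e^{2y\pi_nT}\le2^{-12D}.$$

**(b)** Since $q>l$, every noise round produces a split. Fix $\Theta'$. The event in question prescribes the number of noise rounds before each of the first $k$ splits of $X_j$.

For each of these splits in turn, wait until the previous one has occurred and the prescribed number has been reached. A round containing $X_j$ must then come before the next noise round. This has conditional probability at most $(q/d)/\pi_n\le2\gamma/\pi$. ∎

### C.5 Proof of Lemma 5

We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets of VC dimension $V$, with probability at least $1-n^{-3}$,
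$$\sup_A\big|\sqrt{\mathbb P_n(A)}-\sqrt{\mathbb P(A)}\big|\le C\sqrt{V\log n/n}.$$
Apply it to boxes in $(X,Z,Y)$, for which $V\le2(d+1)$. For the bootstrap, apply it once more conditionally on the data. We may also assume that $\max_i|Y_i|\le\log n$.

Integrating over the level sets of $Y$ gives
$$|\mathbb P_n(Y1_A)-\mathbb E(Y1_A)|\lesssim\sqrt{\mathbb P(A)/n}+1/n.$$
This proves (i) when $n\mathbb P(A)$ exceeds a large power of $\log n$. Otherwise (i) follows from the bound on $\max_i|Y_i|$.

For (ii), the square roots of $P_L$ and $P_R$ are estimated with error $\tilde O(\zeta_A)$. By (i), $\sqrt{P_L}$ times the error in $\mu_L$ is $\tilde O(\zeta_A)$, and likewise for the right child. If a child is empty, the sample gain is zero and the exact gain is $\tilde O(\zeta_A)$.

For (iii), assume $\beta_j>0$ by symmetry. By (ii) and Lemma 1, a best sample cut $v$ leaves a constant fraction of the side in each child. Its fitted values satisfy $\bar Y_L<\bar Y_R$.

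Put $y=(w_j\zeta_A^2)^{1/3}$, so that $\zeta_A\le y\ll w_j$. Consider the slab of $A$ of width $y$ just to the left of $v$. It has probability of order $1/(ny^2)$, so it contains observations. By (i), their mean is $g(v)+\tilde O(y)$.

Moving this slab to the right child, with the fitted values unchanged, cannot reduce the residual sum of squares. So its mean is at most $(\bar Y_L+\bar Y_R)/2$, and $\Gamma(v)\le\tilde O(y)$. The slab to the right of $v$ gives $\Gamma(v)\ge-\tilde O(y)$. Since $\Gamma'=\beta_j/2+\tilde O(t)$, this proves (iii). ∎

### C.6 Proof of Lemma 6

The vectors in Assumption 1(ii) with largest entry one form a compact set. Hence, for all count vectors,
$$\Big|\sum_j\beta_j4^{-J_j}\Big|\ge c\max_j4^{-J_j}.\tag{11}$$

We argue by induction along the branch. By Lemmas 1 and 5(iii), every earlier split halves the cell up to a polynomially small relative error. So $w_j=2^{-J_j}(1+o(1))$, and a cell at depth $i$ has probability $2^{-i}(1+o(1))$.

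By Assumption 1(i), the gains of any two signals have a ratio bounded away from one. By (3), the gain of a noise feature is $O(tQ^2)=O(t^{1/3})$ times that of any signal. Sample gains differ from exact gains by $\tilde O(\zeta)\ll\min_jw_j$. So either tree makes the route's choice in a signal round.

By (3) and (11), the gains of the noise features increase with their loadings, with gaps at least $ctw_*^2D^{-3}$. The population tree therefore makes the route's choice in a noise round. So does the sample tree when $tw_*^2\gg\zeta_A$.

Finally, $w_j\zeta_A^2$ is of order $2^{i-J_j}/n$ at depth $i$, and this is nondecreasing along the branch. Each cut error in Lemma 5(iii) is thus $\tilde O((\zeta^2\max_j2^{-J_j})^{1/3})$, in terms of the final counts. By (2), each split multiplies the largest earlier endpoint error by at most $1+\tilde O(t)$. Summing over the $l$ splits completes the proof. ∎
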